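# SHARP ASYMPTOTICS FOR THE DETERMINISTIC AND RANDOMIZED APPROXIMATION OF RADII

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $1\le p<\infty$, let $p'$ be the conjugate exponent, and put $q=\max\{p,2\}$. We determine, including the leading constant, how accurately $N$ calls to an exact optimization oracle can approximate the $l_p$ diameter, circumradius or norm-maximum of a convex body in $\mathbb R^n$. If $N/n\to\infty$ and $\ln N=o(n)$, the best accuracy is asymptotic to
$$\Big(\frac{\kappa_p\ln (N/n)}{n}\Big)^{1/q}\ \text{ for deterministic algorithms},\qquad \Big(\frac{\kappa_p\ln N}{n}\Big)^{1/q}\ \text{ for randomized ones}.$$
Here $\kappa_p=2$ for $p\le 2$, and $\kappa_p$ is given by an explicit formula for $p>2$. The same asymptotics hold for the $l_{p'}$ inradius and width of $0$-symmetric bodies given by an exact separation oracle.

The deterministic algorithms use polytopes with at most $N$ vertices that approximate the $l_{p'}$ unit ball within a factor $1-\varepsilon$ of the best possible. For fixed $\varepsilon$ and rational $p$, these polytopes are constructed in time $N\,n^{O(1)}$. This sharpens the theorem of Brieden, Gritzmann, Kannan, Klee, Lovász and Simonovits, whose bounds for polynomial $N$ differ by a constant factor when $p\ge2$ and by a power of $\log n$ when $p<2$.

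## §0. Introduction

A *body* is a compact convex subset of $\mathbb R^n$ with non-empty interior. Its diameter, its circumradius and the maximum of the norm over it will be called its *outer radii*. Its inradius and width are its *inner radii*. Throughout, $p\in[1,\infty)$ is fixed, $q=\max\{p,2\}$, and a prime denotes the conjugate exponent. Outer radii are measured in $l_p$ and inner radii in $l_{p'}$.

Extending work of Bárány and Füredi [BF87], Brieden, Gritzmann, Kannan, Klee, Lovász and Simonovits [BGK+01] studied the approximation of these five quantities when the body is given by an oracle. They proved that the accuracy of deterministic oracle-polynomial-time algorithms is $O(((\log n)/n)^{1/q})$, and that this order is attained when $p\ge 2$. For $p<2$ their algorithms have accuracy $\Omega((\log n)^{1/p'}/\sqrt n)$, and they conjectured that the underlying polytopes could be improved. In the Euclidean case they showed that randomization does not change the order of the accuracy, and suggested that it might lower the degree of the polynomial.

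Khot and Naor [KN08] removed the logarithmic gap for the $l_1$ diameter by a randomized algorithm. Their sampling step can be derandomized, at a polynomial cost, with the hitting sets for halfspaces of Rabani and Shpilka [RS10]. Eisenbrand, Rothvoss, Russo and Skorupinski [ERRS26] recently extended the randomized result from cubes to zonotopes. The quantity $\ln(N/n)$ is familiar from estimates for polytopes with few vertices [BF88, CP88, Glu89, Koc94, LPRT05].

The algorithmic results just cited determine the accuracy only up to constant factors. In this problem such a factor matters, since multiplying the accuracy by a constant raises the required number of calls to a power. Our purpose is to find the constant for every $p$, and to attain it by an efficient construction.

Put $\kappa_p=2$ for $1\le p\le2$, and
$$\kappa_p=\frac{p^p}{(p-1)^{p-1}}\cdot\min_{a>0}\frac{\cosh a-1}{a^p}\cdot\max_{b>0}\frac{b^{p-1}}{e^b-1}\qquad\text{for }2<p<\infty .$$
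Numerically, $\kappa_3\approx1.43$ and $\kappa_4\approx1.38$. We write
$$s(L,n)=(\kappa_pL/n)^{1/q}.$$
Oracle calls are counted for two classes of problems:

- **(O)** approximate a given outer radius of an arbitrary body presented by a strong optimization oracle;
- **(I)** approximate a given inner radius of a $0$-symmetric body presented by a strong separation oracle.

The model is specified in Subsection 1.A.

**THEOREM A.** *For $1\le p<\infty$ and $0<\varepsilon<1$ there is a $C$ with the following property. If $Cn\le N\le e^{n/C}$, then for each of the problems* (O) *and* (I) *the best accuracy attainable with $N$ oracle calls lies between $1-\varepsilon$ and $1+\varepsilon$ times*

(a) *$s(\ln(N/n),n)$ for deterministic algorithms;*

(b) *$s(\ln N,n)$ for randomized algorithms.*

Let $\mathbb B_p$ denote the unit ball of $l_p^n$. The geometric result behind (a) is the following.

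**THEOREM B.** *For $1\le p<\infty$ and $0<\varepsilon<1$ there is a $C$ such that the following hold whenever $Cn\le N\le e^{n/C}$, with $s=s(\ln(N/n),n)$.*

(a) *There is a set $S=-S\subset\mathbb B_{p'}$ of at most $N$ rational points with $(1-\varepsilon)s\,\mathbb B_{p'}\subset\operatorname{conv}S$. For fixed $\varepsilon$ and fixed rational $p$, it can be listed deterministically in time $N\,n^{O(1)}$.*

(b) *There are no $y_1,\dots,y_N\in\mathbb B_{p'}$ with $(1+\varepsilon)s\,\mathbb B_{p'}\subset\operatorname{conv}\{\pm y_1,\dots,\pm y_N\}$.*

Table 1 displays the polynomial range of Theorem A.

*Table 1. Best accuracy for* (O) *and* (I) *with $n^h$ calls, for fixed $h>1$, up to a factor $1+o(1)$.*

| | $1\le p\le2$ | $2<p<\infty$ |
|---|---|---|
| deterministic | $\sqrt{2(h-1)\ln n/n}$ | $(\kappa_p(h-1)\ln n/n)^{1/p}$ |
| randomized | $\sqrt{2h\ln n/n}$ | $(\kappa_p h\ln n/n)^{1/p}$ |

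Two qualifications should be made. For $p=2$, the value $\kappa_2=2$ can also be extracted from classical estimates for caps, slabs and random coverings, so the contribution in that case is the efficient construction. For the inner radii of non-symmetric bodies we obtain the optimal order in polynomial time (Corollary 3.4), but not the leading constant.

The paper is arranged as follows.

1. Background.
   - 1.A Oracles and accuracy.
   - 1.B The constant $\kappa_p$.
   - 1.C Expanders and lattice weights.
2. Randomized approximation.
   - 2.A Random test arrays.
   - 2.B Randomized algorithms.
   - 2.C Limits of randomized algorithms.
3. Deterministic approximation.
   - 3.A Construction of the polytopes.
   - 3.B Deterministic algorithms.
   - 3.C Empirical approximation without loss of a constant.
   - 3.D Limits of deterministic algorithms.
4. The two models compared.

## §1. Background

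### §1.A. Oracles and accuracy

A *strong optimization oracle* for $K$ receives $y\ne0$ and returns a maximizer of $\langle y,\cdot\rangle$ over $K$. The maximum is denoted by $h_K(y)$. A *strong separation oracle* receives a point and either confirms that it lies in $K$ or returns a hyperplane separating it from $K$.

An algorithm for a measurement $\varphi$ has *accuracy* $s$ if its output $\varphi_A$ satisfies
$$s\varphi(K)\le\varphi_A\le\varphi(K)$$
for every admissible body and every oracle for it. A randomized algorithm must satisfy this with probability at least $2/3$. Calls may be adaptive.

In Theorem A only the calls are counted, and arithmetic is exact. To keep the count independent of encoding lengths, the bodies in that theorem are assumed to lie in $2^n\mathbb B_2$ and to contain a Euclidean ball of radius $2^{-n}$. Weak oracles and the Turing model of [GLS93] appear in Corollary 3.4.

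Implied constants may depend on $p$ and $\varepsilon$, except that those in $O(\varepsilon)$ depend only on $p$. In proofs, $\varepsilon$ is small, and errors $O(\varepsilon)$ are absorbed by renaming it.

### §1.B. The constant $\kappa_p$

For $p>2$, let $\alpha$ and $\beta$ be the minimum and the maximum in the definition of $\kappa_p$, and put $c=(\alpha\beta)^{1/(p-1)}$. For $p\le2$ put $c=1/2$. In both cases $\kappa_p=q(q'c)^{q-1}$. The weighted inequality of arithmetic and geometric means gives, for $L,m,\lambda>0$,
$$\min_{\lambda>0}\frac{L+c\lambda^{q'}}{\lambda}=(\kappa_pL)^{1/q},\qquad \lambda m-c\lambda^{q'}\le \frac{m^q}{\kappa_p}.\tag{1}$$

The two parts of the next lemma are the reason that our upper and lower bounds meet.

**LEMMA 1.1.** (a) *If $p>2$, there is a $\lambda_*>0$ such that $E\cosh(\lambda_*W)\ge\exp(c\lambda_*^{p'})$ for every random variable $W$ with $E|W|^p=1$.*

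(b) *For every $p$ there is a bounded symmetric random variable $X$ with $E|X|^p=1$ and $Ee^{\lambda X}\le\exp(c|\lambda|^{q'})$ for all real $\lambda$.*

*Proof.* For $p\le2$ a random sign proves (b). Let $p>2$, and let $a,b>0$ attain $\alpha,\beta$. Differentiation gives
$$a\sinh a=p(\cosh a-1),\qquad be^b=(p-1)(e^b-1).\tag{2}$$
Define $\lambda_*$ by $\alpha\lambda_*^p=e^b-1$. Then $c\lambda_*^{p'}=b$, and (a) follows from $\cosh u\ge1+\alpha|u|^p$.

For (b), put $\tau=(e^b-1)/(\cosh a-1)=(\lambda_*/a)^p$. We first show that $1/2\le\tau\le1$. The function $\psi(u)=u/(1-e^{-u})$ is increasing, and (2) gives $\psi(b)=p-1=a\coth(a/2)-1$. For $u\ge0$,
$$\ln\cosh u+1-\operatorname{sech}u-u\tanh u\ge0,\qquad 2u\tanh u-\tanh^2u-2\ln\cosh u\ge0 .$$
Indeed, both expressions vanish at $0$, and their derivatives are $(\sinh u-u)\operatorname{sech}^2u$ and $2(u-\tanh u)\operatorname{sech}^2u$. The first inequality at $u=a$ says that $\psi(b)\le\psi(\ln\cosh a)$. The second at $u=a/2$ says that $\psi(2\ln\cosh(a/2))\le\psi(b)$. Hence $(1+\cosh a)/2\le e^b\le\cosh a$, which is the claim.

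Let $X$ take each of the values $\pm a/\lambda_*$ with probability $\tau/2$, and the value $0$ otherwise. Then $E|X|^p=1$ and $\ln Ee^{\lambda X}=F(\lambda a/\lambda_*)$, where $F(u)=\ln(1-\tau+\tau\cosh u)$. Since $\tau\ge1/2$, the function
$$\frac{uF''(u)}{F'(u)}=\frac{u}{\sinh u}\cdot\frac{\tau+(1-\tau)\cosh u}{1-\tau+\tau\cosh u}$$
decreases on $(0,\infty)$. So does $uF'(u)/F(u)$, which is the average of $1+vF''(v)/F'(v)$ over $0<v<u$ with weight $F'(v)$. Now $F(a)=b$, and $aF'(a)/F(a)=p'$ by (2). Therefore $F(u)/u^{p'}$ is largest at $u=a$, and
$$F(\lambda a/\lambda_*)\le b|\lambda/\lambda_*|^{p'}=c|\lambda|^{p'}.\qquad\square$$

Let $\mathbf X\in\mathbb R^n$ have independent coordinates distributed as $X$. By the law of large numbers, $n^{-1/p}\|\mathbf X\|_p\to1$ in probability. By (1) and Markov's inequality,
$$\operatorname{prob}\big(\langle v,\mathbf X\rangle>(\kappa_pL)^{1/q}\|v\|_{q'}\big)\le e^{-L}\qquad(v\in\mathbb R^n,\ L>0).\tag{3}$$
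We shall combine this with the following consequence of Hölder's inequality:
$$\|y\|_{q'}\le n^{1/p-1/q}\|y\|_{p'}.\tag{4}$$

### §1.C. Expanders and lattice weights

For every square $T$, there is an explicit $8$-regular multigraph on $T$ vertices whose non-trivial eigenvalues have absolute value at most $5\sqrt2$ ([GG81]; see [HLW06, §8]). We use its sixth power, which has degree $\Gamma=8^6$. If $A$ is the averaging operator of this power, then
$$\|A^l\phi-E\phi\|_{L_2}\le2^{-l}\|\phi\|_{L_2}\tag{5}$$
for every function $\phi$ on the vertices, with respect to the uniform probability measure. The edges at each vertex are numbered, so the walks of length $l$ from any vertex are indexed by $\{1,\dots,\Gamma^l\}$.

The next lemma is Kochol's rounding argument [Koc94], as used in [BGK+01, Lemma 3.7].

**LEMMA 1.2.** *For $0<\delta<1$, the set*
$$\Theta_k(\delta)=\{v/\|v\|_{p'}:\ v\in\mathbb Z^k,\ 0<\|v\|_1\le k/\delta\}$$
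*has at most $2^{(2+1/\delta)k}$ elements. For each $\xi\in\mathbb R^k$ it contains a $\theta$ with $\langle\theta,\xi\rangle\ge(1-\delta)\|\xi\|_p$.*

*Proof.* There are at most $2^k\binom{k+\lfloor k/\delta\rfloor}{k}$ vectors $v$. Given $\xi\neq0$, put $M=k^{1/p'}/\delta$ and choose $v_0$ with $\|v_0\|_{p'}=M$ and $\langle v_0,\xi\rangle=M\|\xi\|_p$. Round its coordinates towards zero to obtain $v$. Then $\|v\|_{p'}\le M$, $\|v\|_1\le k/\delta$, and
$$\langle v,\xi\rangle\ge M\|\xi\|_p-\|\xi\|_1\ge(1-\delta)M\|\xi\|_p.\qquad\square$$

## §2. Randomized approximation

### §2.A. Random test arrays

The randomized algorithms need only vectors, but the deterministic construction needs arrays, so we treat arrays from the start. For $w\in\mathbb R^{g\times d}$, put
$$\sigma_j(w)=\Big(\frac1d\sum_{a=1}^d|w_{ja}|^q\Big)^{1/q},\qquad \|w\|_{p,q}=\Big(\sum_{j=1}^g\sigma_j(w)^p\Big)^{1/p}.$$
A *test array* has at most one non-zero entry in each row, and the $l_{p'}$ norm of its entries is at most $1$. Arrays are paired by $\langle Y,w\rangle=\sum Y_{ja}w_{ja}$. When $d=1$, the test arrays are the points of $\mathbb B_{p'}$ and $\|w\|_{p,q}=\|w\|_p$.

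We use a form of Cramér's change of measure. Let $W_1,\dots,W_k$ be functions of separate coordinates of a finite product probability space, and let $\lambda>0$. Put
$$\Lambda_j=\ln Ee^{\lambda W_j},\qquad \ell_j=\lambda W_j-\Lambda_j,\qquad\Lambda=\sum_j\Lambda_j .$$
Let $Q$ be the product probability measure with density $\exp\sum\ell_j$, and put
$$\mu=E_Q\sum_j W_j,\qquad I=E_Q\sum_j\ell_j=\lambda\mu-\Lambda\ \ge0.$$

**LEMMA 2.1.** *Suppose that $I\le L$ and that $\ell_j\le D$ for all $j$, where $L>0$ and $D\ge0$. Put $\Delta=2\sqrt{(2+D)L}$. For every event $G$ with $Q(G)\ge3/4$,*
$$\operatorname{prob}\Big(G\text{ and }\sum W_j\ge\mu-\Delta/\lambda\Big)\ge\tfrac12e^{-L-\Delta}.$$

*Proof.* For $u\le D$ we have $u^2\le(2+D)(u-1+e^{-u})$. This follows from $e^{-u}\ge1-u+u^2/2$ when $u\le0$, and from $e^{-u}\ge(2-u)/(2+u)$ when $u\ge0$. Since $E_Qe^{-\ell_j}=1$, the $Q$-variance of $\sum\ell_j$ is at most $(2+D)L$.

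By Chebyshev's inequality, the part of $G$ on which $|\sum\ell_j-I|\le\Delta$ has $Q$-measure at least $1/2$. On that part, $\sum W_j\ge\mu-\Delta/\lambda$ and the density of $Q$ is at most $e^{L+\Delta}$. $\square$

**LEMMA 2.2.** *Let $L$ be sufficiently large in terms of $p$ and $\varepsilon$. Suppose that $\ln g\ge L^{2/3}$ and $\ln d\le L^{3/4}$, and put $s=s(L,g)$. There is a random test array $Y\in\mathbb R^{g\times d}$ such that*
$$\operatorname{prob}\big(\langle Y,w\rangle\ge(1-\varepsilon)s\|w\|_{p,q}\big)\ge e^{-(1+\varepsilon)L}$$
*for every $w$ with $\max|w_{ja}|\le s\|w\|_{p,q}$.*

*Proof.* Normalize so that $\sum\sigma_j^p=g$, and put $B=s\|w\|_{p,q}=sg^{1/p}$. Limits are taken as $L\to\infty$ and are uniform in $g,d,w$.

*The case $p\le2$.* Independently in each row, place $\pm g^{-1/p'}$ in a uniformly random position, with a random sign. Then $\langle Y,w\rangle=g^{-1/p'}\sum W_j$, where the $W_j$ are independent and symmetric and $EW_j^2=\sigma_j^2$. The required event is $\sum W_j\ge(1-\varepsilon)\sqrt{2Lg}$.

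Let $i(u)=u\tanh u-\ln\cosh u$. On $[0,\infty)$ this function is increasing, and $i(u)\sim u^2/2$ at $0$. The inequality $u\tanh u\le2\ln\cosh u$ shows that $i(u)\le\ln\cosh u$ and that $u^{-2}\ln\cosh u$ decreases. Put $\lambda_0=\sqrt{2L/g}$ and $L_1=(1-\varepsilon/2)L$. We claim that
$$\sum_j i(\lambda_0\sigma_j)\ge L_1.\tag{6}$$
Choose $\eta>0$ with $i(u)\ge(1-\varepsilon/4)u^2/2$ on $[0,\eta]$, and let $J=\{j:\lambda_0\sigma_j>\eta\}$. If $|J|\ge L/i(\eta)$, then (6) is clear. Otherwise, since $\sigma_j^p\le B^p\le2L\sqrt g$, we have $\sum_{j\in J}\sigma_j^p=O(L^2\sqrt g)=o(g)$. Hölder's inequality then gives $\sum_{j\notin J}\sigma_j^2\ge(1-o(1))g$, and (6) follows.

For $\lambda>0$ define $\rho_j\ge0$ by $\cosh\rho_j=E\cosh\lambda W_j$. Convexity of $v\mapsto\cosh\sqrt v$ gives $\rho_j\ge\lambda\sigma_j$. Also, $u\sinh u$ is a convex function of $\cosh u$, since its derivative with respect to $\cosh u$ is $1+u\coth u$. Hence $\lambda E_QW_j\ge\rho_j\tanh\rho_j$, and therefore
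$$I\ge\sum_j i(\lambda\sigma_j),\qquad\Lambda\ge\sum_j\ln\cosh(\lambda\sigma_j).$$
By (6) and continuity, there is a $\lambda\in(0,\lambda_0]$ for which $I=L_1$. For this $\lambda$ we have $\Lambda\ge(\lambda/\lambda_0)^2L_1$, so
$$\mu=\frac{I+\Lambda}{\lambda}\ge\frac{2L_1}{\lambda_0}=(1-\varepsilon/2)\sqrt{2Lg}.$$
Every value of $W_j$ has probability at least $1/(2d)$, so $\ell_j\le\ln(2d)$. Apply Lemma 2.1 with $G$ the whole space. Here $\Delta=o(L)$, and $\Delta/\lambda=o(\mu)$ because $\lambda\mu\ge L_1$. This proves the assertion.

*The case $p>2$.* Now $B=(\kappa_pL)^{1/p}$. Let $W$ be a uniformly random entry of $w$ multiplied by a random sign, so that $E|W|^p=1$. Take $\lambda=\lambda_*$, and let $m$ and $I_1$ be the values of $\mu$ and $I$ for the single variable $W$. Lemma 1.1(a) and (1) give
$$c\lambda^{p'-1}\le m\le B,\qquad I_1\le H:=\min\{\lambda m,\ m^p/\kappa_p\}.$$
In particular $H_0\le H\le\lambda B$, where $H_0>0$ depends only on $p$.

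To form $Y$, choose $k$ uniformly from $\{1,\dots,\lfloor L/H_0\rfloor\}$. Then choose $k$ independent uniform positions and $k$ independent signs. If the positions lie in distinct rows, place $k^{-1/p'}$ in each of them with the chosen sign. Otherwise put $Y=0$. This distribution does not depend on $w$.

With probability at least $H_0/L$ we have $k=\lfloor L/H\rfloor$. Condition on this, and note that $(1-o(1))L\le kH\le L$. For the $k$ resulting copies of $W$,
$$I\le L,\qquad \lambda\mu=\lambda km\ge kH,\qquad \ell_j\le\lambda B=O(\sqrt L).$$
Let $G$ be the event that the rows are distinct. Under $Q$, a chosen position falls in any given row with probability at most $e^{\lambda B}/g$. Thus $1-Q(G)\le k^2e^{\lambda B}/g=o(1)$. Lemma 2.1 shows that, with probability at least $e^{-(1+o(1))L}$,
$$\langle Y,w\rangle\ge(1-o(1))k^{1/p}m\ge(1-o(1))(\kappa_pkH)^{1/p}=(1-o(1))B.\qquad\square$$

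### §2.B. Randomized algorithms

**PROPOSITION 2.3.** *If $C$ is sufficiently large and $Cn\le N\le\exp((\ln n)^{3/2})$, then each of the problems* (O) *and* (I) *has a randomized algorithm with at most $N$ calls and accuracy $(1-O(\varepsilon))s(\ln N,n)$.*

*Proof.* Apply Lemma 2.2 with $g=n$, $d=1$ and $L=(1-3\varepsilon)\ln N$. Let $S$ consist of the unit coordinate vectors, $\lfloor N^{1-\varepsilon}\rfloor$ independent copies of $Y$, and the negatives of all these. Put $s=(1-4\varepsilon)s(\ln N,n)$. For every fixed $x$,
$$\max_{y\in S}\langle y,x\rangle\ge s\|x\|_p\tag{7}$$
with probability at least $1-1/n$. Indeed, either a coordinate vector or its negative gives (7), or each copy of $Y$ does so with probability at least $N^{-1+2\varepsilon}$.

*Norm-maximum and diameter.* Output $\max_{y\in S}h_K(y)$ or $\max_{y\in S}(h_K(y)+h_K(-y))$, respectively. Neither exceeds the true value. For the lower estimate, apply (7) to a point of largest norm or to a longest chord.

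*Inradius and width.* For $K=-K$ the width is twice the inradius $r$, and some $x$ with $\|x\|_p=1$ has $h_K(x)=r$. Start with $\rho=2^n$ and go through the points $y\in S$. At each of them, replace $\rho$ by $(1-\varepsilon)\rho$ for as long as $\rho y\notin K$.

Each replacement certifies that the old value exceeded $r$. Hence there are $O(n)$ replacements, and at the end $r\le\rho/(1-\varepsilon)$. Also $\rho S\subset K$ at the end, so (7) gives $\rho s\le r$. Output $\rho s$. The number of calls is $|S|+O(n)$.

*Circumradius.* The optimal centre is unknown, so we use a farthest-point iteration in the spirit of [BC03]. Write $R$ for the circumradius. Given a point $a$, draw a fresh set $S$, call the oracle on its members, and let $f(a)\in K$ be the answer farthest from $a$. Applying (7) to the longest vector from $a$ to $K$ shows that
$$\|f(a)-a\|_p\ge sR\tag{8}$$
with probability at least $1-1/n$. The coordinate directions need to be submitted to the oracle only once.

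Obtain a point $x_0\in K$ and put $\rho=\frac12\|f(x_0)-x_0\|_p$. Then $\rho\le R$, and $\rho\ge sR/2$ if (8) holds. The algorithm runs in phases. A phase begins with $\tilde\rho=(1+\varepsilon)\rho$ and $F=x_0+\tilde\rho\,\mathbb B_p$. Let $|\cdot|$ be the $l_{\tilde p}$ norm, where $\tilde p=\max\{p,1+1/\ln n\}$, so that $|\cdot|\le\|\cdot\|_p\le e|\cdot|$. The phase repeats these steps.

1. If $F=\varnothing$, then $R>\tilde\rho$. Replace $\rho$ by $\tilde\rho$ and begin a new phase.
2. Let $a$ minimize $|a-x_0|$ over $F$, and compute $f(a)$.
3. If $\|f(a)-a\|_p\le(1+\varepsilon)\tilde\rho$, stop and output $\rho$. Otherwise intersect $F$ with $f(a)+\tilde\rho\,\mathbb B_p$.

The inequality $\rho\le R$ is preserved. If (8) always holds, there are $O(\ln n)$ phases and the output is at least $sR/(1+\varepsilon)^2$.

Let $v,\tilde v$ be consecutive values of $a-x_0$ in one phase. Then $|v|\le|\tilde v|\le\tilde\rho$ and $|v-\tilde v|\ge\varepsilon\tilde\rho/e$, so $|\tilde v|\ge\varepsilon\tilde\rho/(2e)$. The modulus of convexity of $l_{\tilde p}$ at $\eta$ is at least $(\tilde p-1)\eta^2/8$ for $\tilde p\le2$, and at least $(\eta/2)^{\tilde p}/\tilde p$ for $\tilde p\ge2$ (see [BCL94]). By the minimality of $v$,
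$$|v|\le|(v+\tilde v)/2|\le(1-\Omega(1/\ln n))|\tilde v|.$$
Each phase therefore has $O(\ln n)$ steps. With probability $1-O((\ln n)^2/n)$, the algorithm gives a correct answer after $2n+O(N^{1-\varepsilon}(\ln n)^2)\le N$ calls. In all other cases we stop it after at most $N$ calls. $\square$

### §2.C. Limits of randomized algorithms

We use the bodies with hidden spikes from [LS92, BGK+01]. For $\|x\|_p=1$ and $n^{-1/2}\le s<1$, put
$$K_x=\operatorname{conv}(\mathbb B_p\cup\{\pm x/s\}),\qquad K_x^\circ=\{y\in\mathbb B_{p'}:|\langle y,x\rangle|\le s\}.$$
These bodies are admissible for large $n$. The outer radii of $K_x$ are $1/s$ times those of $\mathbb B_p$. The inner radii of $K_x^\circ$ are $s$ times those of $\mathbb B_{p'}$.

Fix an optimization oracle for $\mathbb B_p$ and a separation oracle for $\mathbb B_{p'}$. Give $K_x$ and $K_x^\circ$ oracles that copy these answers whenever they are valid. A run on the ball determines at most $N$ points $y_i\in\mathbb B_{p'}$. In problem (O) they are the queries, normalized in $l_{p'}$. In problem (I) they are the queries that lie in the ball. If
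$$|\langle y_i,x\rangle|\le s\quad\text{for all }i,\tag{9}$$
then the run on $K_x$, or on $K_x^\circ$, is identical to the run on the ball. The common output cannot have accuracy greater than $s$ for both bodies.

**PROPOSITION 2.4.** *If $C$ is sufficiently large and $Cn\le N\le e^{n/C}$, no randomized algorithm with $N$ calls for a problem* (O) *or* (I) *has accuracy greater than $s=(1+3\varepsilon)s(\ln N,n)$.*

*Proof.* Run the algorithm on the ball and choose $\mathbf X$ independently. By (3) and (4), except with probability at most $2N^{-\varepsilon}$,
$$|\langle y_i,\mathbf X\rangle|\le(1+\varepsilon)\,s(\ln N,n)\,n^{1/p}\quad\text{for all }i.$$
Thus $x=\mathbf X/\|\mathbf X\|_p$ satisfies (9) with probability $1-o(1)$. By averaging, some fixed $x$ satisfies (9) with probability greater than $2/3$ over the coin tosses. Use the same tosses for both bodies. If each run failed with probability at most $1/3$, then with positive probability both would succeed and (9) would hold. This is impossible. $\square$

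## §3. Deterministic approximation

### §3.A. Construction of the polytopes

We start with a family of test arrays of constant size. We then use an expander to pass to arrays of arbitrary size, and finally convert arrays into vectors. Block decompositions and Hadamard matrices already occur in [Koc94, BGK+01], and Indyk [Ind07] combined Hadamard matrices with extractors to embed $l_2$ into $l_1$. The additional task here is to lose only a factor $1+O(\varepsilon)$, both in the accuracy and in $\ln(N/n)$.

**LEMMA 3.1.** *Let $L_0$ be sufficiently large, let $g=\lceil\exp(L_0^{2/3})\rceil$, and let $\ln d\le L_0^{3/4}$. Put $s_0=s(L_0,g)<1$. There is a set $\mathcal C$ of at most $e^{(1+2\varepsilon)L_0}$ test arrays such that*
$$\max_{Y\in\mathcal C}\langle Y,w\rangle\ge(1-2\varepsilon)s_0\|w\|_{p,q}\qquad\text{for all }w\in\mathbb R^{g\times d}.$$

*Proof.* Every test array satisfies $|\langle Y,w\rangle|\le d\|w\|_{p,q}$. It is therefore enough to attain $(1-\varepsilon)s_0$ on an $(\varepsilon s_0/d)$-net of the unit sphere of $\|\cdot\|_{p,q}$. There is such a net with at most $(3d/(\varepsilon s_0))^{gd}=\exp(e^{o(L_0)})$ points.

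Take the $2gd$ arrays with a single entry $\pm1$, together with $\lceil e^{(1+3\varepsilon/2)L_0}\rceil$ independent samples from Lemma 2.2. The probability of failure at a given point of the net is at most $\exp(-e^{\varepsilon L_0/2})$. Hence some choice succeeds at all of them. $\square$

**PROPOSITION 3.2.** *Let $L_0$ be sufficiently large in terms of $p$ and $\varepsilon$, and let $g,s_0$ be as in Lemma 3.1. For every $k\ge1$ and every power $T$ of $4$, there is a symmetric family $\mathcal F$ of at most $Te^{(1+3\varepsilon)L_0k}$ test arrays such that*
$$\max_{Y\in\mathcal F}\langle Y,z\rangle\ge(1-6\varepsilon)s_0\|z\|_{p,q}\qquad\text{for all }z\in\mathbb R^{kg\times T}.$$

*Proof.* Identify the columns with the vertices of the expander of Subsection 1.C. Put
$$\gamma=\lceil q\rceil+1,\qquad l_0=\lceil2\log_2g\rceil,\qquad d=\Gamma^{\gamma l_0}.$$
Then $\ln d=O(L_0^{2/3})$, so Lemma 3.1 supplies a set $\mathcal C$. Since $L_0$ is large, we may assume that
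$$2^{q+1-l_0}\le\varepsilon,\qquad 2^l\varepsilon\ge4l^3g\quad\text{for all }l\ge l_0.\tag{10}$$
Divide the rows into $k$ groups of $g$ rows. The family $\mathcal F$ consists of the following arrays and their negatives.

(i) Choose a vertex $u$, arrays $Y_1,\dots,Y_k\in\mathcal C$, and $\theta\in\Theta_k(\varepsilon)$. Index the $d$ columns of each $Y_i$ by the walks of length $\gamma l_0$ from $u$. Place $\theta_iY_i$ in the $i$th group of rows, moving each non-zero entry to the column at which its walk ends.

(ii) Choose an integer $l$ with $l_0\le l\le k$, and put $m=\lceil k/l\rceil$. Choose a vertex $u$, a set of $m$ rows, a walk of length $\gamma l$ from $u$ for each of these rows, and $\theta\in\Theta_m(1/2)$. Place the coordinates of $\theta$ in the chosen rows, at the ends of the walks.

(iii) Place a single entry $1$ in any position.

All of these are test arrays. There are at most $T(2^{2+1/\varepsilon}e^{(1+2\varepsilon)L_0})^k$ choices of type (i), and $kgT$ of type (iii). In (ii) we have $lm\le2k$ and
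$$\binom{kg}{m}\le(egl)^{2k/l}\le64^k .$$
So there are at most $TC_1^k$ choices of type (ii), where $C_1$ depends only on $p$. This gives the bound on $|\mathcal F|$ when $L_0$ is large.

Now let $\|z\|_{p,q}=1$, and write $\sigma_j=\sigma_j(z)$. Call row $j$ *heavy* if, for some integer $l\ge l_0$, at least $2^{-\gamma l}T$ of its entries exceed $2^l\sigma_j$ in absolute value. The least such $l$ is its *level*. All other rows are *light*. The *weight* of a set $J$ of rows is $(\sum_{j\in J}\sigma_j^p)^{1/p}$.

*Case 1: the heavy rows have weight at most $\varepsilon$.* For a vertex $u$, let $z(u)\in\mathbb R^{kg\times d}$ list, in each row, the entries of $z$ at the ends of the $d$ walks of length $\gamma l_0$ from $u$. Consider a light row $j$ with $\sigma_j>0$. Let $\phi(a)=|z_{ja}/\sigma_j|^q$ if $|z_{ja}|\le2^{l_0}\sigma_j$, and let $\phi(a)=0$ otherwise. By (10),
$$0\le1-E\phi\le\sum_{l\ge l_0}2^{q(l+1)-\gamma l}\le\varepsilon .$$
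By (5), $\|A^{\gamma l_0}\phi-E\phi\|_{L_2}\le2^{(q-\gamma)l_0}\le\varepsilon$. Moreover,
$$\sigma_j(z(u))\ge\sigma_j\,(A^{\gamma l_0}\phi(u))^{1/q}\ge\sigma_j\big(1-|1-A^{\gamma l_0}\phi(u)|\big).$$
It follows that $E_u\,\sigma_j(z(u))\ge(1-2\varepsilon)\sigma_j$. The light rows have weight at least $1-\varepsilon$. By convexity of the $l_p$ norm, some $u$ therefore has $\|z(u)\|_{p,q}\ge(1-2\varepsilon)(1-\varepsilon)$.

For this $u$, choose $Y_i$ by applying Lemma 3.1 to the $i$th group of rows of $z(u)$. Then choose $\theta$ by applying Lemma 1.2 to the vector of the $k$ resulting pairings. This gives an array $Y$ of type (i) with
$$\langle Y,z\rangle\ge(1-\varepsilon)^2(1-2\varepsilon)^2s_0\ge(1-6\varepsilon)s_0 .$$

*Case 2: the heavy rows have weight greater than $\varepsilon$.* Since $\sum_{l\ge l_0}l^{-2}<1$, there is an $l$ for which the set $J$ of rows of level $l$ has weight at least $\varepsilon/l^2$. We shall find $Y\in\mathcal F$ with $\langle Y,z\rangle\ge1>s_0$.

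Suppose first that $l>k$. Some $j\in J$ has $\sigma_j\ge\varepsilon/(l^2kg)\ge\varepsilon/(l^3g)$. By (10), this row has an entry of absolute value at least $1$, so type (iii) suffices.

Suppose now that $l\le k$. For $j\in J$ let $V_j=\{a:|z_{ja}|>2^l\sigma_j\}$, a set of density $\vartheta\ge2^{-\gamma l}$. Say that $u$ *reaches* $j$ if some walk of length $\gamma l$ from $u$ ends in $V_j$. At every other vertex, $A^{\gamma l}1_{V_j}$ vanishes. By (5), these other vertices have density at most $4^{-\gamma l}/\vartheta\le1/2$.

Averaging $p$th powers of weights, we find a vertex $u$ that reaches a subset of $J$ of weight at least $\varepsilon/(2l^2)$. Keep the $m=\lceil k/l\rceil$ rows of this subset with the largest $\sigma_j$, or all of them if there are fewer. Since $m/(kg)\ge1/(lg)$, the rows kept have weight at least $\varepsilon/(2l^3g)$. For each of them choose a walk into $V_j$. If necessary, add arbitrary rows and walks to make $m$ in all.

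The selected entries of $z$ form a vector $\xi$ with $\|\xi\|_p\ge2^l\varepsilon/(2l^3g)\ge2$. Lemma 1.2 now gives the required array of type (ii). $\square$

*Proof of Theorem B*(a). Fix $L_0$ and $g$ as in Proposition 3.2. Put $L=\ln(N/n)$ and
$$k=\Big\lfloor\frac{L}{(1+3\varepsilon)L_0}\Big\rfloor,\qquad t=\Big\lceil\frac n{kg}\Big\rceil ,$$
and let $T$ be the power of $4$ in $[t/\varepsilon,4t/\varepsilon)$. If $C$ is large, then
$$kL_0\ge(1-4\varepsilon)L,\qquad kgt\le(1+\varepsilon)n,\qquad T\le n .$$
In particular $|\mathcal F|\le ne^L=N$.

We next choose vectors $h_1,\dots,h_T$ in the unit ball of $l_{p'}^t$ such that
$$\frac1T\sum_{a=1}^T|\langle h_a,\xi\rangle|^q\ge\frac{1-\varepsilon}{t}\,\|\xi\|_p^q\qquad(\xi\in\mathbb R^t).\tag{11}$$
For $p>2$, let the $h_a$ run cyclically through the coordinate vectors. Each of these then occurs at least $\lfloor T/t\rfloor\ge(1-\varepsilon)T/t$ times. For $p\le2$, let $h_a$ consist of the first $t$ entries of the $a$th row of the Sylvester–Hadamard matrix of order $T$, multiplied by $t^{-1/p'}$. The columns of that matrix are orthogonal, so the left side of (11) is $t^{-2/p'}\|\xi\|_2^2\ge t^{-1}\|\xi\|_p^2$.

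With $Y\in\mathcal F$ associate the vector in $(\mathbb R^t)^{kg}$ whose $j$th block is $\sum_aY_{ja}h_a$, and keep its first $n$ coordinates. Since $Y$ is a test array, the resulting vector $y$ lies in $\mathbb B_{p'}$. Let $S$ be the set of these vectors.

Given $x\in\mathbb R^n$, pad it with zeros, split it into blocks $x_1,\dots,x_{kg}\in\mathbb R^t$, and put $z_{ja}=\langle h_a,x_j\rangle$. Then $\langle y,x\rangle=\langle Y,z\rangle$. Proposition 3.2 and (11) yield
$$\max_{y\in S}\langle y,x\rangle\ge(1-6\varepsilon)\Big(\frac{(1-\varepsilon)\kappa_pL_0}{gt}\Big)^{1/q}\|x\|_p\ge(1-O(\varepsilon))\,s(L,n)\|x\|_p .$$
This is the asserted inclusion, expressed through support functions.

Finally, replace each coordinate by a rational number of no larger absolute value, with error at most $\varepsilon/n^2$, preserving the symmetry of $S$. The points stay in $\mathbb B_{p'}$, and each pairing changes by at most $\varepsilon s(L,n)\|x\|_p$.

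The set $\mathcal C$ is a fixed finite table, depending only on $p$ and $\varepsilon$. Its non-zero entries have the form $\pm m^{-1/p'}$ with $m\in\mathbb N$. For rational $p$, the at most $N$ choices in (i)–(iii) can be enumerated, and the corresponding rounded vectors computed, in time $n^{O(1)}$ each. $\square$

### §3.B. Deterministic algorithms

**PROPOSITION 3.3.** *If $C$ is sufficiently large and $Cn\le N\le e^{n/C}$, then each of the problems* (O) *and* (I) *has a deterministic algorithm with at most $N$ calls and accuracy $(1-O(\varepsilon))s(\ln(N/n),n)$.*

*Proof.* Apply Theorem B(a) with $\lfloor N/2\rfloor$ in place of $N$. The set $S$ satisfies (7) for all $x$ simultaneously, with $s=(1-O(\varepsilon))s(\ln(N/n),n)$. The procedures of Proposition 2.3 for the norm-maximum, diameter, inradius and width apply unchanged, with at most $N/2+O(n)$ calls. For the circumradius $R$, output the value of the linear program
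$$\min_a\max_{y\in S}\big(h_K(y)-\langle y,a\rangle\big).$$
By (7) and the inclusion $S\subset\mathbb B_{p'}$, this value lies in $[sR,R]$. $\square$

The polytopes also apply to weak oracles and to bodies without symmetry.

**COROLLARY 3.4.** *Let $p\in[1,\infty)$ be rational. For well-bounded bodies given by weak separation or optimization oracles, the accuracy of deterministic oracle-polynomial-time approximation is $\Theta(((\log n)/n)^{1/q})$ for each outer radius in $l_p$ and each inner radius in $l_{p'}$.*

*Proof.* The upper bound is [BGK+01, Theorem 3.21]. By [BGK+01, §3.A], inner radii can be approximated within any fixed relative error in oracle-polynomial time when the unit ball is a rational polytope given as a convex hull. The same holds for outer radii when the unit ball is given by linear inequalities. Apply these results to $\operatorname{conv}S$ and to its polar, with $S$ from Theorem B(a) and $N=n^2$. $\square$

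### §3.C. Empirical approximation without loss of a constant

Maurey's method [Pis81] replaces a point of a polytope by an average of randomly chosen vertices. The usual estimate of the error involves a type constant, which would spoil the value of $\kappa_p$. We remove that constant by allowing some freedom in the size of the sample.

**LEMMA 3.5.** *For $1<r\le2$ and $\delta>0$ there is an $M$ with the following property. Let $Z$ be a random vector with finitely many values in $\mathbb B_r$, and let $k_0\ge1$ be an integer. Then for some integer $k\in[k_0,Mk_0]$, independent copies $Z_1,\dots,Z_k$ of $Z$ satisfy*
$$E\Big\|\sum_{i=1}^k(Z_i-EZ)\Big\|_r\le(1+\delta)k^{1/r}.$$

*Proof.* For $r=2$ every $k$ works, by orthogonality. Let $r<2$. Take large integers $H,m$, and consider the sample sizes $k=k_0H^{2l}$ for $1\le l\le m$.

Let $\xi$ be a coordinate of $Z$, and put $\nu=E|\xi|^r$. After enlarging the probability space, we may write $|\xi|$ as a non-increasing function of a variable $U$ that is uniform on $(0,1)$. Split $\xi=\xi^{(1)}+\xi^{(2)}+\xi^{(3)}$ by restricting it to the events
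$$U\le\frac1{Hk},\qquad\frac1{Hk}<U\le\frac Hk,\qquad U>\frac Hk .$$
For a variable $\zeta$, let $\Sigma(\zeta)$ be the sum of $k$ independent copies of $\zeta-E\zeta$.

For independent copies $\zeta_i$ of a non-negative variable $\zeta$, subadditivity and concavity of $u\mapsto u^{r-1}$ give
$$E\Big(\sum\zeta_i\Big)^r=kE\,\zeta_1\Big(\sum\zeta_i\Big)^{r-1}\le kE\zeta^r+(kE\zeta)^r .$$
By Hölder's inequality, $kE|\xi^{(1)}|\le H^{-1/r'}(k\nu)^{1/r}$. Hence
$$\|\Sigma(\xi^{(1)})\|_{L_r}\le(1+2H^{-1/r'})(k\nu)^{1/r}.$$
Symmetrization by random signs gives
$$\|\Sigma(\xi^{(2)})\|_{L_r}\le2\big(kE|\xi^{(2)}|^r\big)^{1/r}.$$
Finally, monotonicity in $U$ gives $|\xi^{(3)}|^r\le k\nu/H$, so
$$\|\Sigma(\xi^{(3)})\|_{L_r}\le\big(kE|\xi^{(3)}|^2\big)^{1/2}\le H^{1/2-1/r}(k\nu)^{1/r}.$$

The numbers $\nu$, summed over all coordinates, total at most $1$. For each coordinate, the middle events belonging to different $l$ are disjoint. So for some $l$, the sum of $E|\xi^{(2)}|^r$ over all coordinates is at most $1/m$. For that $l$, Minkowski's inequality gives
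$$\Big(E\Big\|\sum_{i=1}^k(Z_i-EZ)\Big\|_r^r\Big)^{1/r}\le\big(1+2H^{-1/r'}+2m^{-1/r}+H^{1/2-1/r}\big)k^{1/r}.$$
Choose $H$ and $m$ so that the factor is at most $1+\delta$, and put $M=H^{2m}$. $\square$

### §3.D. Limits of deterministic algorithms

We apply the empirical method to points of the polytope that have small norm. Bellec [Bel19] used this idea to bound localized Gaussian widths in Euclidean space.

*Proof of Theorem B*(b). Put $L=\ln(N/n)$ and $\rho=(1+\varepsilon)s(L,n)$. Suppose that $\rho\mathbb B_{p'}\subset\operatorname{conv}\{\pm y_i\}$. By (4), the set $V=\{\pm n^{1/q-1/p}y_i\}$ lies in $\mathbb B_{q'}$.

Choose $\delta>0$ so small that $(1+\delta)(1+2\delta)<(1-\delta)(1+\varepsilon)$. Take $M$ from Lemma 3.5 with $r=q'$, and put
$$k_0=\lfloor(\delta/\rho)^q/M\rfloor .$$
When $C$ is large, $L$ and $k_0$ are large and $k_0=\Theta(n/L)$. For $k\ge k_0$, the number of sums of $k$ members of $V$, with repetitions allowed, is at most
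$$\binom{2N+k}{k}\le\big(e(2N/k_0+1)\big)^k\le e^{((1+\delta)L-1)k}.$$
Apply (3) to all these sums. The total probability of failure is at most $\sum_{k\ge k_0}e^{-k}$. Hence some value $x$ of $\mathbf X$ has $\|x\|_p\ge(1-\delta)n^{1/p}$ and satisfies
$$\langle v,x\rangle\le\big((1+\delta)\kappa_pkL\big)^{1/q}\|v\|_{q'}\tag{12}$$
whenever $v$ is a sum of $k\ge k_0$ members of $V$.

Choose $y\in\rho\mathbb B_{p'}$ with $\langle y,x\rangle=\rho\|x\|_p$, and put $w=n^{1/q-1/p}y$. Then
$$w\in\operatorname{conv}V,\qquad\|w\|_{q'}\le\rho,\qquad\langle w,x\rangle\ge(1-\delta)(1+\varepsilon)(\kappa_pL)^{1/q}.$$
Write $w=EZ$, where $Z$ takes values in $V$, and take $k$ from Lemma 3.5. Since $k\le Mk_0$, we have $k\rho\le\delta k^{1/q'}$. Therefore
$$E\|Z_1+\dots+Z_k\|_{q'}\le(1+2\delta)k^{1/q'}.$$
Substituting $v=Z_1+\dots+Z_k$ in (12) and taking expectations, we obtain
$$\langle w,x\rangle\le(1+\delta)(1+2\delta)(\kappa_pL)^{1/q}.$$
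This contradicts the choice of $\delta$. $\square$

*Proof of Theorem A.* The lower bound in (a) is Proposition 3.3. For the upper bound, run a deterministic algorithm on the ball, and let the $y_i$ be as in Subsection 2.C. By Theorem B(b) and the separation theorem, some $x$ with $\|x\|_p=1$ satisfies (9) with $s=(1+\varepsilon)s(\ln(N/n),n)$. So the accuracy is at most $s$.

The upper bound in (b) is Proposition 2.4. The lower bound is Proposition 2.3 when $\ln N\le(\ln n)^{3/2}$. For larger $N$ we have $\ln(N/n)=(1-o(1))\ln N$, and the deterministic algorithms suffice. $\square$

## §4. The two models compared

Inverting Theorem A gives the exact exponent of the number of calls needed for a prescribed accuracy.

**COROLLARY 4.1.** *Fix $1\le p<\infty$ and $t>\kappa_p^{1/q}$. For each of the problems* (O) *and* (I)*, the least number of calls that gives accuracy $t((\ln n)/n)^{1/q}$ is*
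$$n^{\,t^q/\kappa_p+o(1)}\ \text{ with randomization},\qquad n^{\,1+t^q/\kappa_p+o(1)}\ \text{ without it}.$$

*Proof.* Apply Theorem A with $N=\lfloor n^h\rfloor$, taking $h>1$ slightly above and slightly below the stated exponents. The best accuracy is non-decreasing in $N$. $\square$

In this range, randomization lowers the exponent by exactly one, for every finite $p$. This makes precise the possibility raised in [BGK+01, §4]. More generally, in the range of Theorem A the ratio of the best deterministic accuracy to the best randomized accuracy is asymptotic to
$$\Big(1-\frac{\ln n}{\ln N}\Big)^{1/q}.$$
The two models therefore have the same leading term exactly when $\ln N/\ln n\to\infty$.

The reductions used in Corollary 3.4 cost additional polynomial factors in the number of calls. For that reason our results do not determine the exponent for the inner radii of non-symmetric bodies, or for problems (O) and (I) with the two types of oracle interchanged.
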